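\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cT}{\mathcal T}
\newcommand{\tT}{\tilde{\mathcal T}}
\newcommand{\cH}{\mathcal H}
\newcommand{\bp}{\mathbf p}
\DeclareMathOperator{\dist}{dist}

\title[When does HMC converge?]{When does Hamiltonian Monte Carlo converge? A splitting theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a necessary and sufficient condition for the convergence of exact Hamiltonian Monte Carlo with Gaussian momentum. It applies to every integration time and every bounded, positive, real analytic target density on $\R^d$, with no assumption on convexity or tails. The algorithm fails to converge exactly when the target has an independent factor whose potential energy is periodic along all trajectories, with the integration time as a period. If the potential has a bounded Hessian, this factor is an isochronous oscillator. If the potential is a polynomial, it is a Gaussian.
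\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Hamiltonian Monte Carlo}
Let $\ff=e^{-U}$ be a target density on $\R^d$, not necessarily normalized, and let $\fg$ be the standard Gaussian density. Fix $t>0$ and let $H(q,p)=(Q,P)$ be the time $t$ map of the motion with energy
\[
\cH(q,p)=U(q)+\tfrac12|p|^2 .
\]
Exact Hamiltonian Monte Carlo (HMC) \cite{DKPR} is the Markov chain $q_{n+1}=Q(q_n,p_n)$, where the $p_n$ are independent samples from $\fg$. Ghosh, Lu and Nowicki \cite{GLN} study it through its action on densities,
\[
\cT h(q)=\int (h\cdot\fg)\circ H(q,p)\,dp ,
\]
in the space $L^2$ with the norm $\|h\|_2^2=\int h^2/\ff$. They prove that $\cT^nh\to\ff\int h/\int\ff$ under the \emph{coverage condition} $Q(q,\R^d)=\R^d$ for almost every $q$; see \cite{GLNq} for other $L^{\mathfrak q}$ spaces. They point out that some irreducibility assumption of this kind is needed.

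\subsection*{Resonance}
Coverage is a statement about all solutions of a nonlinear differential equation, and it can be false. For $U(q)=q^2/2$ and $t=\pi$ one has $Q=-q$ whatever the momentum. Such resonances have been a concern since the early days of the method \cite{Mac,Neal}. It is not evident how complicated they can be. In principle the chain could be confined to curved surfaces, or wind densely along them, or be unable to cross a wall that has no visible relation to $\ff$. We want to know for which pairs $(U,t)$ the algorithm converges, and what happens for the others.

\subsection*{What was known}
The operator $\cT$ appears in the work of Sch\"utte et al.\ \cite{SFHD} on molecular conformations. Canc\`es, Legoll and Stoltz \cite{CLS} proved irreducibility for potentials bounded from above, which suits compact state spaces. On $\R^d$, convergence is known for short integration times and Lipschitz gradients, under convexity assumptions \cite{CV,BEZ,GLN}. It is also known after changing the algorithm by randomizing $t$ \cite{BS}.

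The closest results for long trajectories concern the Metropolized leap-frog chain. Durmus, Moulines and Saksman \cite{DMS} treat Lipschitz gradients of sublinear growth. Durmus et al.\ \cite{DGKSV} treat perturbations of Gaussians and, for the No U-Turn Sampler, analytic potentials whose Hessian vanishes at infinity. All of these are sufficient conditions. We know of no earlier description of the non-Gaussian targets on $\R^d$ for which exact HMC fails.

\subsection*{From functional spaces to geometry}
We show that a failure of convergence produces, locally, functions of the position alone which the motion transports to functions of the position alone. Since $H$ is symplectic, each such function generates symmetries of $H$. These symmetries move the position along straight lines, and wherever the level sets of the function are curved they send the kinetic energy to infinity at a focal point. The potential energy stays finite there. This mismatch forces the target to be a product.

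\section{Results}

\subsection*{Convergence without the coverage condition}
Unless stated otherwise we assume that
\begin{equation}\label{ass}
U:\R^d\to\R\ \text{ is real analytic and bounded from below, and }\int e^{-U}<\infty .
\end{equation}
Let $\mu$ be the probability measure with density $\ff/\int\ff$.

A function $W$ on a subspace $E\ne\{0\}$ of $\R^d$ is a \emph{factor} of $U$ if
\[
U(x+y)=W(x)+U_0(y)\qquad (x\in E,\ y\in E^\perp)
\]
for some $U_0$. Then $x$ and $y$ are independent under $\mu$, both $W$ and $U_0$ satisfy \eqref{ass}, and the motion is the product of the motions in $W$ and in $U_0$. We allow $E=\R^d$. If this is the only possibility, we say that $U$ \emph{does not split}.

Let $(x,p)\mapsto(X,P)$ be the time $t$ map of the motion in $W$. We call $W$ \emph{$t$-resonant} if
\begin{equation}\label{res}
W(X(x,p))=W(x)\qquad\text{for all }x,p\in E .
\end{equation}
By conservation of energy this is the same as $|P|=|p|$.

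\begin{thm}\label{main}
Assume \eqref{ass} and let $t>0$. The following are equivalent.
\begin{enumerate}
\item The eigenvalue $1$ of $\cT$ is simple.
\item For every $h\in L^2$ the sequence $\cT^nh$ converges strongly to $\ff\int h/\int\ff$.
\item The law of $q_n$ converges to $\mu$ in total variation for every starting point outside a closed set of zero $(d-1)$-dimensional Hausdorff measure.
\item $U$ has no $t$-resonant factor.
\end{enumerate}
\end{thm}

When these conditions hold we say that \emph{HMC converges}. Condition (4) can often be verified from a single trajectory or at a single point.

\begin{cor}\label{tests}
Assume \eqref{ass}.
\begin{enumerate}
\item If $U$ does not split, then HMC converges if and only if $U(Q(q,p))\ne U(q)$ for at least one pair $(q,p)$.
\item If $U$ has a critical point at which the Hessian has no eigenvalue of the form $(k\pi/t)^2$, $k=1,2,\dots$, then HMC converges.
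\item Suppose that $U$ does not split. If $U$ has a critical point which is not a global minimum, or if $U\to\infty$ and $\liminf U(q)/|q|^2=0$ as $|q|\to\infty$, then HMC converges for every $t>0$.
\end{enumerate}
\end{cor}

\begin{rem}\
\begin{enumerate}
\item By part (2), HMC converges for a target whenever it converges for the Gaussian approximation at a nondegenerate mode. If the target has a mode, all exceptional times lie in at most $d$ explicit arithmetic progressions.
\item The implication (1)$\Rightarrow$(2) of Theorem \ref{main} says that an ergodic HMC chain is automatically aperiodic.
\item A Gaussian momentum with another covariance reduces to our case by a linear change of variables. Orthogonality then refers to the mass matrix. Non-Gaussian momenta and numerical integrators are not treated here.
\end{enumerate}
\end{rem}

\subsection*{The shape of a resonant factor}
For two large classes of targets we can describe the resonant factor, and with it the behavior of the iterates for every $t$.

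\begin{thm}\label{shape}
Assume \eqref{ass}, and suppose that $U$ has a bounded Hessian or is a polynomial.
\begin{enumerate}
\item Every $t$-resonant factor $W$ is isochronous. More precisely, its time $t$ map is $(x,p)\mapsto(\sigma x,Rp)$, where $\sigma x=c+R(x-c)$ and $R$ is an orthogonal involution. In particular all its trajectories have period $2t$.
\item Let $E$ carry a $t$-resonant factor of maximal dimension, with $E=\{0\}$ if there is none. For $h=u\ff\in L^2$ let $\bar u(x)$ be the conditional expectation of $u$ under $\mu$, given the component $x\in E$. Then
\[
\|\cT^nh-(\bar u\circ\sigma^n)\,\ff\|_2\to0 .
\]
\item If $U$ is a polynomial, every $t$-resonant factor is quadratic. Thus HMC fails to converge if and only if $U$ has a one-dimensional factor $\frac12\omega^2(x-c)^2$ with $\omega t\in\{\pi,2\pi,\dots\}$.
\end{enumerate}
\end{thm}

\begin{rem}\
\begin{enumerate}
\item The obstruction in part (3) is a vector $v\neq0$ with $\nabla^2U(q)v=\omega^2v$ for all $q$. There is no such vector for a lattice $\phi^4$ action or for $U=x^2+(y-x^2)^2$. For these targets HMC converges for every $t>0$.
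\item Non-Gaussian isochronous potentials are classical \cite{LL,GZ}. For small $\epsilon\neq0$ put $g(w)=w+\epsilon\sqrt{1+w^2}$ and $W(g(w))=w^2/2$. This $W$ is analytic, and $\frac12\le W''\le2$. Since $g'-1$ is odd, the period at energy $a^2/2$ is $2\int_{-a}^ag'(w)(a^2-w^2)^{-1/2}dw=2\pi$.
\item In one dimension even the rational isochronous potentials are classified \cite{ChV}. Part (3) shows that the polynomial ones satisfying \eqref{ass} are quadratic in every dimension.
\item We do not know whether part (1) holds for all analytic potentials. Theorem \ref{main} does not depend on this.
\end{enumerate}
\end{rem}

\subsection*{Sharpness}
The question of when $1$ is isolated in the spectrum is raised in \cite{GLN}. The first example below shows that no geometric rate can be added to Theorem \ref{main}, even for a convex polynomial and small $t$. The second shows that analyticity cannot be replaced by smoothness.

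\begin{prop}\label{sharp}
Let $d=1$.
\begin{enumerate}
\item For $U(q)=q^4/4$ and every $t>0$, HMC converges but $1$ is not isolated in the spectrum of $\cT$.
\item There is a $C^\infty$ potential $U\ge0$ with $\int e^{-U}<\infty$ which is not $2\pi$-resonant, and for which the eigenvalue $1$ has infinite multiplicity at $t=2\pi$.
\end{enumerate}
\end{prop}

\subsection*{Outline of the proofs}
Section \ref{sec:reach} attaches to each point the space of directions in which the chain can be steered. If these spaces are generically all of $\R^d$, the only possible obstruction is a wall. Section \ref{sec:limits} excludes walls by a uniqueness argument for an eikonal equation in phase space. Otherwise the spaces define a foliation, and Section \ref{sec:split} derives the splitting from the poles of the kinetic energy (Lemma \ref{poles}). Section \ref{sec:res} studies resonant potentials, and Section \ref{sec:ex} contains the two examples.

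The construction in Section \ref{sec:reach} follows the orbit method of control theory \cite{Sus,JS}. Lemma \ref{flat} uses the classical argument that the kernel of a Hessian of constant rank integrates to affine subspaces \cite{HN}.

\section{The operator $\cT$ and the reachable directions}\label{sec:reach}

\subsection*{Likelihoods}
Since $U$ is bounded from below, the speed is bounded along each trajectory and the motion exists for all times. The map $H$ is an analytic symplectic diffeomorphism which preserves $\cH$, and
\begin{equation}\label{rev}
H(q,p)=(Q,P)\quad\Longrightarrow\quad H(Q,-P)=(q,-p).
\end{equation}
As in \cite{GLN}, we have $\cT(u\ff)=\ff\,\tT u$, where
\[
\tT u(q)=\int u(Q(q,p))\,\fg(p)\,dp .
\]
The operator $\tT$ is a contraction of $L^2(\mu)$ by Jensen's inequality, and it is self-adjoint by \eqref{rev}. The operator $\cT$ maps the density of $q_n$ to that of $q_{n+1}$ and is a contraction of $L^1(dq)$.

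We use the Poisson bracket $\{a,b\}=\partial_qa\cdot\partial_pb-\partial_pa\cdot\partial_qb$. For functions $\varphi,\psi$ of the position alone,
\begin{equation}\label{brackets}
\{\varphi,\cH\}=p\cdot\nabla\varphi,\qquad \{\psi,\{\varphi,\cH\}\}=\nabla\psi\cdot\nabla\varphi .
\end{equation}

\subsection*{Paths}
A \emph{path} $\alpha=(q_0,\bp)$ of length $n$ consists of a starting point and momenta $\bp=(p_0,\dots,p_{n-1})$. It determines points $(q_{j+1},P_{j+1})=H(q_j,p_j)$, and its end point $q_n=Q_n(q_0,\bp)$ is analytic in $(q_0,\bp)$. By \eqref{rev} the \emph{reversed path} $\alpha^\dag=(q_n,-P_n,\dots,-P_1)$ leads back to $q_0$, and $\alpha^{\dag\dag}=\alpha$.

Let $V(\alpha)\subset\R^d$ be the range of $\partial_{\bp}Q_n$ at $\alpha$. Let $V_q$ be the sum of the spaces $V(\alpha)$ over all paths ending at $q$, and put
\[
r=\max_q\dim V_q,\qquad \Omega=\{q:\dim V_q=r\}.
\]

\begin{lem}[Properties of $V$]\label{V}\
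\begin{enumerate}
\item For every $q$ there is a path $\alpha$ of even length from $q$ to $q$ with $V(\alpha)=V_q$.
\item At every $(q,p)$ we have $dH(V_q\times\R^d)=V_Q\times\R^d$. In particular $H$ preserves $\Omega\times\R^d$.
\item The spaces $V_q$ are spanned by a family of vector fields analytic on all of $\R^d$. In particular $\Omega$ is open and dense.
\item On $\Omega$ the spaces $V_q$ are tangent to an analytic foliation. If $q\in\Omega$ and $\alpha=(q,\bp)$ is as in (1), then the image under $Q_n(q,\cdot)$ of any small neighborhood of $\bp$ is a neighborhood of $q$ in its leaf.
\end{enumerate}
\end{lem}

\begin{proof}
(1): Let $\alpha$ and $\beta$ end at $q$. Consider the path $\alpha\beta^\dag\beta$ which follows these three blocks in turn. Varying the last block shows that $V(\alpha\beta^\dag\beta)\supset V(\beta)$. Now vary $\alpha$ so that it ends at $q'$, keep the momenta of the second block, and take as the third block the reversal of the perturbed second one. This path ends at $q'$, so $V(\alpha\beta^\dag\beta)\supset V(\alpha)$. Starting from the empty path at $q$ and appending finitely many loops $\beta^\dag\beta$, we obtain the required path.

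(2): Appending the momentum $p$ to the path from (1) gives $dQ(V_q\times\R^d)\subset V_Q$. This is one inclusion, and it implies $\dim V_q\le\dim V_Q$. The opposite inequality follows from \eqref{rev}.

(3): Every path ending at $q$ has the form $(q,\bp)^\dag$. For fixed $\bp$, the columns of $\partial_{\bp}Q_n$ evaluated at $(q,\bp)^\dag$ are analytic functions of $q$.

(4): The map $Q_n(q,\cdot)$ has its largest possible rank $r$ at $\bp$, hence constant rank nearby. Its local image is an $r$-dimensional submanifold through $q$ whose tangent spaces lie in $V$, and so equal $V$. Thus $V$ has an integral manifold through every point of $\Omega$, and the Frobenius theorem applies.
\end{proof}

\section{Limits of the sequences $\cT^n$ when $r=d$}\label{sec:limits}

In this section $r=d$ and $Z=\R^d\setminus\Omega$.

\begin{lem}[There are no walls]\label{walls}
The set $Z$ has zero $(d-1)$-dimensional Hausdorff measure, and $\Omega$ is connected.
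\end{lem}

\begin{proof}
We first show that $Z$ cannot be an analytic hypersurface near any of its points. Suppose it is one near $q\in Z$. Since $H$ preserves $Z\times\R^d$, the same is true near $Q(q,0)$. Let $x$ and $\hat x$ be the signed distances to $Z$ near these two points. They are analytic and have gradients of length one. The function $w=\hat x\circ Q$, defined near $(q,0)$, vanishes where $x=0$. Since $H$ preserves $\cH$ and the bracket, \eqref{brackets} gives
\begin{equation}\label{eik}
\{w,\{w,\cH\}\}=1 .
\end{equation}
We claim that $w=\pm x$.

Take coordinates $(x,y)$ near $q$ in which $y$ is constant along the normals to $Z$, and let $(\xi,\eta)$ be the conjugate momenta. Then $\cH=\xi^2/2+\cH_1(x,y,\eta)$. We work in a coordinate box around $(q,0)$, so $\xi$ ranges over an interval containing $0$.

Write $w=a(y,\xi,\eta)\,x+O(x^2)$. At $x=0$ equation \eqref{eik} reads $a\,\partial_\xi(a\xi)=1$. Hence $\partial_\xi\big((a\xi)^2\big)=2\xi$, and integration from $\xi=0$ gives $a^2=1$. Changing the sign of $\hat x$ if needed, we have $a=1$.

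If $w\ne x$, then by analyticity $w=x+v$ with $v=b(y,\xi,\eta)\,x^m+O(x^{m+1})$, $m\ge2$ and $b\not\equiv0$. Put $G=\{v,\cH\}=mb\xi x^{m-1}+O(x^m)$. Then $\{v,G\}=O(x^{2m-2})=O(x^m)$, and
\[
\{w,\{w,\cH\}\}=1+\partial_\xi G+\partial_xv+\{v,G\}=1+m(\xi\partial_\xi b+2b)\,x^{m-1}+O(x^m).
\]
So $\partial_\xi(\xi^2b)=0$, which gives $b=0$. This proves the claim.

Apply the claim at each step of the path from $q$ with all momenta zero. For every $n$ and all $(q',\bp)$ near $(q,0)$, the signed distance from $Q_n(q',\bp)$ to $Z$ equals $\pm x(q')$, which does not depend on $\bp$. Thus $\partial_{\bp}Q_n$ has rank less than $d$ on an open set of $(q',\bp)$, and by analyticity everywhere. As $n$ is arbitrary, this contradicts $r=d$ and Lemma \ref{V}(1).

By Lemma \ref{V}(3), $Z$ is the common zero set of a family of analytic determinants. Choose one of them, $D_0\not\equiv0$. By the stratification theorem of {\L}ojasiewicz (see \cite{BM}), $\{D_0=0\}$ is a locally finite union of connected analytic submanifolds of dimension at most $d-1$, and those of dimension $d-1$ are open in $\{D_0=0\}$. Let $\Gamma$ be one of the latter. We have just excluded $\Gamma\subset Z$. So some determinant does not vanish identically on $\Gamma$, and $Z\cap\Gamma$ is a null set in $\Gamma$. This proves the first assertion.

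Every orthogonal projection of $Z$ to a hyperplane is therefore null. Hence any two balls in $\Omega$ are joined by a segment which misses $Z$. For $d=1$ the set $Z$ is empty.
\end{proof}

\begin{prop}\label{conv}
If $r=d$, then statements (2) and (3) of Theorem \ref{main} hold.
\end{prop}

\begin{proof}
By the spectral theorem $\tT^{2n}$ converges strongly to the orthogonal projection on the fixed space of $\tT^2$. Let $u$ be in that space. For even $n$ the stationary chain satisfies
\[
\mathbb E\,(u(q_n)-u(q_0))^2=2\|u\|^2-2\langle u,\tT^nu\rangle=0 .
\]
So $u(Q_n(q,\bp))=u(q)$ for Lebesgue almost every $(q,\bp)$.

Fix $q_*\in\Omega$ and a path at $q_*$ as in Lemma \ref{V}(1). Near this path we may take $q$, $Q_n$ and suitable components of $\bp$ as coordinates. By Fubini's theorem $u(q')=u(q)$ for almost every $(q,q')$ near $(q_*,q_*)$. Thus $u$ is almost everywhere constant near $q_*$, and by Lemma \ref{walls} on $\R^d$. Hence $\tT^{2n}$, and then also $\tT^{2n+1}$, converges strongly to the projection on the constants. This is (2).

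By density and contractivity, $\cT^nh\to\ff\int h/\int\ff$ in $L^1$ for all $h\in L^1$. If $q_0\in\Omega$, then for some $n$ the analytic map $Q_n(q_0,\cdot)$ has rank $d$ at one point, and hence almost everywhere. The law of $q_n$ then has a density, and (3) follows.
\end{proof}

\section{The splitting of the potential when $r<d$}\label{sec:split}

\subsection*{Basic functions}
In this section $r<d$. An analytic function $\varphi$, defined near a point of $\Omega$, is \emph{basic} if $\nabla\varphi\perp V$, that is, if it is locally constant along the leaves. Gradients of basic functions span $V_q^\perp$ at every $q\in\Omega$. We use these functions only locally, so the global behavior of the leaves plays no role.

Let $z=(q,p)\in\Omega\times\R^d$ and let $\varphi$ be basic near $q$. Regard it as a function on the phase space. By Lemma \ref{V}(2) the differential of $\varphi\circ H^{-1}$ vanishes on $V\times\R^d$. So there is a basic function $\hat\varphi$ near $Q(z)$ with
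\[
\hat\varphi\circ H=\varphi\quad\text{near }z .
\]
We call $\hat\varphi$ the \emph{transport} of $\varphi$ by $z$. Transport is a linear bijection between the basic germs at $q$ and those at $Q$.

\begin{lem}\label{principle}
Suppose that a rule assigns an object $D[\varphi](q)$ to each basic germ $\varphi$ at each $q\in\Omega$, and that $D[\hat\varphi](Q)=D[\varphi](q)$ for all $z$ and $\varphi$. Then $D[\varphi]$ is locally constant along the leaves. The same holds for rules depending on two basic germs.
\end{lem}

\begin{proof}
Take a path $(q,\bp)$ as in Lemma \ref{V}(1). Transport $\varphi$ backwards along it, obtaining a germ $\varphi_0$ at $q$. Then $D[\varphi](Q_n(q,\bp'))=D[\varphi_0](q)$ for all $\bp'$ near $\bp$. Now use Lemma \ref{V}(4).
\end{proof}

Since $H$ preserves $\cH$ and the bracket, \eqref{brackets} gives, near $z$,
\begin{equation}\label{gamma}
P\cdot\nabla\hat\varphi(Q)=p\cdot\nabla\varphi(q),\qquad
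(\nabla\hat\psi\cdot\nabla\hat\varphi)(Q)=(\nabla\psi\cdot\nabla\varphi)(q).
\end{equation}
By Lemma \ref{principle} the operation $(\psi,\varphi)\mapsto\nabla\psi\cdot\nabla\varphi$ preserves basic functions. By \eqref{gamma} it commutes with transport.

\subsection*{The poles of the kinetic energy}
Let $A=\nabla^2\varphi(q)$ and $\hat A=\nabla^2\hat\varphi(Q)$. Let $\Pi_\lambda$ and $\hat\Pi_\lambda$ be the orthogonal projections on $\ker(A-\lambda)$ and $\ker(\hat A-\lambda)$.

\begin{lem}[Matching of the poles]\label{poles}
For every $z\in\Omega\times\R^d$ and every basic germ $\varphi$ at $q$,
\begin{equation}\label{match}
|\Pi_\lambda p|=|\hat\Pi_\lambda P|\qquad\text{for all real }\lambda\ne0 .
\end{equation}
Moreover $\nabla U\cdot\nabla\varphi$ is basic, and the set $\operatorname{spec}(\nabla^2\varphi)\cup\{0\}$ is locally constant along the leaves.
\end{lem}

\begin{proof}
For small $s$ define $\varphi_s$ near $q$ by
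\[
\varphi_s(q'+s\nabla\varphi(q'))=\varphi(q')+\tfrac s2|\nabla\varphi(q')|^2 .
\]
It is jointly analytic in $s$ and the position. Differentiating the definition gives
\begin{equation}\label{HJ}
\nabla\varphi_s(q'+s\nabla\varphi(q'))=\nabla\varphi(q'),\qquad
\partial_s\varphi_s=-\tfrac12|\nabla\varphi_s|^2 .
\end{equation}
By the second equation, the Taylor coefficients of $\varphi_s$ in $s$ are obtained from $\varphi$ by repeated scalar products of gradients and linear combinations. Hence $\varphi_s$ is basic. Its transport is the function $\hat\varphi_s$ built in the same way from $\hat\varphi$, on a neighborhood of $z$ independent of small $s$.

By \eqref{gamma}, $H$ carries the time dependent Hamiltonian $p\cdot\nabla\varphi_s(q)$ to $P\cdot\nabla\hat\varphi_s(Q)$. Being symplectic, it carries trajectories of the first to trajectories of the second. By \eqref{HJ} we have $\nabla^2\varphi_s(q+s\nabla\varphi(q))=A(I+sA)^{-1}$, so the trajectory from $z$ is
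\[
s\mapsto\big(q+s\nabla\varphi(q),\ (I+sA)^{-1}p\big).
\]
The same formula holds for $\hat\varphi$. Thus $\cH\circ H=\cH$ gives, for small $s$,
\begin{equation}\label{key}
\sum_\lambda\frac{|\Pi_\lambda p|^2-|\hat\Pi_\lambda P|^2}{(1+s\lambda)^2}
=2U\big(Q+s\nabla\hat\varphi(Q)\big)-2U\big(q+s\nabla\varphi(q)\big).
\end{equation}

The right side is analytic for all real $s$. After clearing denominators, the identity therefore extends to all real $s$, and the left side has no pole at $s=-1/\lambda$. This proves \eqref{match}.

Both sides of \eqref{key} are now constant. The derivative at $s=0$ gives $(\nabla U\cdot\nabla\hat\varphi)(Q)=(\nabla U\cdot\nabla\varphi)(q)$, so $\nabla U\cdot\nabla\varphi$ is basic by Lemma \ref{principle}.

Finally, \eqref{match} holds with the same $\varphi,\hat\varphi$ at all points near $z$. For a dense set of momenta $p'$ near $p$ we have $\Pi_\lambda p'\ne0$ for every eigenvalue $\lambda$ of $A$. Then every nonzero eigenvalue of $A$ is an eigenvalue of $\nabla^2\hat\varphi(Q(q,p'))$. Letting $p'\to p$, it is an eigenvalue of $\hat A$. The converse follows by fixing $Q$ and varying $P$. Lemma \ref{principle} gives the last assertion.
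\end{proof}

\subsection*{The flat directions}
Put
\[
F=\bigcap_{q\in\Omega}V_q,\qquad E=F^\perp .
\]
Since $r<d$, we have $E\ne\{0\}$. Every basic $\varphi$ satisfies $\partial_v\varphi=0$ for $v\in F$, and so $F\subset\ker\nabla^2\varphi$.

\begin{lem}\label{flat}
The set $\Omega'$ of points $q\in\Omega$ at which some basic germ has $\ker\nabla^2\varphi(q)=F$ is open and dense.
\end{lem}

\begin{proof}
The condition says that $\nabla^2\varphi(q)$ is invertible on $E$, so it is open.

Let $O\subset\Omega$ be open and nonempty. Among all $q_*\in O$ and all basic germs $\varphi$ at $q_*$, choose a pair for which $\nabla^2\varphi(q_*)$ has maximal rank. Then $A(q)=\nabla^2\varphi(q)$ has constant rank near $q_*$. We work near $q_*$ and write $N_q=\ker A(q)$.

\emph{The kernel is tangent to the leaves.} Suppose $v\in N_q\setminus V_q$. Choose a basic $\psi$ with $\psi(q)=0$ and $\nabla\psi(q)\cdot v\ne0$. The Hessian of the basic function $\varphi+\psi^2/2$ at $q$ is $A+\nabla\psi\nabla\psi^{\mathsf T}$. Taking scalar products with $v$ shows that its kernel is $N_q\cap\nabla\psi^\perp$. This contradicts maximality, so $N_q\subset V_q$.

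\emph{The kernel is constant.} By the constant rank theorem, $\nabla\varphi$ is locally a submersion onto a submanifold. The tangent space of that submanifold at $\nabla\varphi(q)$ is the range $N_q^\perp$ of $A(q)$. So $N$ is constant along the fibers of $\nabla\varphi$. As $N$ is also their tangent space, the fibers are open pieces of affine subspaces.

Let $v(q)\in N_q$ be an analytic vector field. For small $s$ we thus have $N_{q+sv(q)}=N_q$ and $\nabla\varphi(q+sv(q))=\nabla\varphi(q)$. Differentiation in $q$ gives
\begin{equation}\label{ric}
A(q+sv(q))\,(I+s\,Dv(q))=A(q).
\end{equation}
Applied to $N_q$, this shows $Dv(N_q)\subset N_q$. Let $A_s$ be the restriction of $A(q+sv(q))$ to $N_q^\perp$, where it is invertible. Let $C$ be the restriction of $Dv(q)$ to $N_q^\perp$, followed by the orthogonal projection on $N_q^\perp$. Then \eqref{ric} gives
\[
A_s^{-1}=A_0^{-1}+s\,CA_0^{-1}.
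\]
The segment $q+sv(q)$ is tangent to $N\subset V$, so it lies in a leaf. By Lemma \ref{poles} the eigenvalues of $A_s$ stay in a fixed finite set, and by continuity they are constant. Hence the Hilbert--Schmidt norm of the symmetric matrix $A_s^{-1}$ is constant, which forces $C=0$. So all derivatives of all sections of $N$ lie in $N$. This means that $N_q=N$ does not depend on $q$.

\emph{The kernel is $F$.} Let $v\in N$. The inequality $\dim(V_q+\R v)\le r$ holds near $q_*$. By Lemma \ref{V}(3) it is expressed by the vanishing of functions analytic on $\R^d$, so it holds everywhere. Hence $v\in F$. Thus $N=F$ and $q_*\in\Omega'$.
\end{proof}

\begin{prop}\label{split}
If $r<d$, then $U$ has a $t$-resonant factor on $E$.
\end{prop}

\begin{proof}
Let $v\in F$ and $u=\partial_vU$. For every basic $\varphi$ the function $\nabla U\cdot\nabla\varphi$ is basic and $\nabla^2\varphi\,v=0$. Therefore
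\[
0=\partial_v(\nabla U\cdot\nabla\varphi)=\nabla u\cdot\nabla\varphi .
\]
Apply this to $\varphi_s$. By \eqref{HJ} we get $u(q+s\nabla\varphi(q))=u(q)$ for small $s$. By analyticity in $s$ this holds for all real $s$ and all $q$ in the domain of $\varphi$. Differentiation in $q$ gives
\[
(I+sA)\,\nabla u(q+s\nabla\varphi(q))=\nabla u(q).
\]
Taking $s=-1/\lambda$ shows that $\Pi_\lambda\nabla u(q)=0$ for every $\lambda\ne0$, that is, $\nabla u(q)\in\ker A$. By Lemma \ref{flat}, $\nabla u\in F$ on a dense set, and so everywhere. All mixed derivatives of $U$ between $E$ and $F$ thus vanish, and
\[
U(x+y)=W(x)+U_0(y)\qquad(x\in E,\ y\in F).
\]

It remains to prove that $W$ is resonant. The points $z$ with both $q$ and $Q$ in $\Omega'$ are dense. For such a point choose basic germs $\varphi,\psi$ at $q$ such that $\nabla^2\varphi(q)$ and $\nabla^2\hat\psi(Q)$ are invertible on $E$. For all but finitely many $\epsilon$, both $\varphi+\epsilon\psi$ and its transport have Hessians invertible on $E$. For this function
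\[
\sum_{\lambda\ne0}\Pi_\lambda=\sum_{\lambda\ne0}\hat\Pi_\lambda=\Pi_E ,
\]
the orthogonal projection on $E$. Summing the squares in \eqref{match} gives $|\Pi_EP|=|\Pi_Ep|$. By continuity this holds for all $z$, and it is equivalent to \eqref{res}.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}
\begin{proof}
If (4) holds, then $r=d$ by Proposition \ref{split}, and Proposition \ref{conv} gives (2) and (3). Clearly (2) implies (1).

Suppose that $W$ is a $t$-resonant factor. It is not constant, because $e^{-W}$ is integrable. So $e^{-W(x)}$ is a bounded nonconstant fixed point of $\tT$, and (1) fails. The chain never leaves a level set of $W(x)$, which is a null set, so (3) fails too.
\end{proof}

\section{Resonant potentials}\label{sec:res}

In this section $W$ is a $t$-resonant potential on $E$ satisfying \eqref{ass}, and $H(x,p)=(X,P)$ is its time $t$ map. Let $\gamma_x$ be the trajectory which starts at rest at $x$. Since $|P|=|p|$, it is at rest again at time $t$:
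\begin{equation}\label{brake}
P(x,0)=0\qquad\text{for all }x\in E.
\end{equation}

\subsection*{Critical points and growth}
\begin{lem}\label{crit}
The potential $W$ attains its minimum $m$, and
\begin{equation}\label{growth}
\dist(x,\{W=m\})\le4t\sqrt{W(x)-m}.
\end{equation}
Every critical point of $W$ is a global minimum, and the Hessian there has an eigenvalue $(k\pi/t)^2$ with an integer $k\ge1$.
\end{lem}

\begin{proof}
By the first variation formula and \eqref{brake}, the action $\int_0^t(\frac12|\dot\gamma_x|^2-W(\gamma_x))$ does not depend on $x$. Call it $-tm$. Together with conservation of energy this gives
\begin{equation}\label{equi}
\frac1t\int_0^t\tfrac12|\dot\gamma_x|^2=\frac1t\int_0^t\big(W(\gamma_x)-m\big)=\frac{W(x)-m}2 .
\end{equation}
So $W\ge m$, with equality at every critical point.

By \eqref{equi} some point $x_1$ of the trajectory satisfies $W(x_1)-m\le(W(x)-m)/2$. By the Cauchy--Schwarz inequality, $|x_1-x|\le t\sqrt{W(x)-m}$. Repeating this from $x_1$ we get a sequence converging to a point where $W=m$. Its total displacement is at most $(1-2^{-1/2})^{-1}t\sqrt{W(x)-m}$, which proves \eqref{growth}.

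Let $x_0$ be a critical point and $B=\nabla^2W(x_0)\ge0$. Differentiating \eqref{brake} at $x_0$ gives $\sqrt B\sin(t\sqrt B)=0$. So it is enough to show that $B\ne0$. If $B=0$, the first nonzero Taylor term $W_j$ of $W-m$ at $x_0$ has degree $j\ge3$. By \eqref{growth}, for every vector $v$ there are points $x_0+\epsilon v+O(\epsilon^{3/2})$ at which $W=m$. Dividing $W-m$ by $\epsilon^j$ and letting $\epsilon\to0$ gives $W_j(v)=0$ for all $v$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tests}]
Part (1) restates Theorem \ref{main}. For (2), a critical point of $U$ projects to a critical point of any factor, and the Hessian of the factor is a diagonal block of the Hessian of $U$. Lemma \ref{crit} therefore excludes resonant factors. For (3), a failure of convergence would make $U$ itself resonant. Then all critical points are global minima. If also $U\to\infty$, the set of minima is bounded, and \eqref{growth} gives $\liminf U(q)/|q|^2>0$.
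\end{proof}

\subsection*{Bounded Hessians}
\begin{lem}\label{bdd}
If $\nabla^2W$ is bounded, then $H(x,p)=(c+R(x-c),Rp)$ for a point $c$ and an orthogonal involution $R$.
\end{lem}

\begin{proof}
The symplectic map $H$ preserves $|p|^2/2$, so it commutes with the free motion $(x,p)\mapsto(x+sp,p)$. If $dH(x,p)=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$, it follows that
\[
dH(x+sp,p)=\begin{pmatrix}A+sC&B+s(D-A)-s^2C\\ C&D-sC\end{pmatrix}.
\]
By Gronwall's inequality $dH$ is bounded. Hence $C=0$ and $A=D$ everywhere. The symplectic relation $A^{\mathsf T}D-C^{\mathsf T}B=I$ shows that $D$ is orthogonal.

So $P$ depends on $p$ only and is a local isometry of $E$, hence an affine map. By \eqref{brake}, $P=Rp$ with $R$ orthogonal, and then $X=Rx+b(p)$. By \eqref{res}, $W$ is invariant under translation by $b(p)-b(0)$. Since $e^{-W}$ is integrable, this vector is zero. Finally, $x\mapsto Rx+b(0)$ is an involution by \eqref{rev}, and it fixes $c=b(0)/2$.
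\end{proof}

\subsection*{Polynomials}
\begin{lem}\label{poly}
If $W$ is a polynomial, then it has degree two, and every eigenvalue of its Hessian has the form $(k\pi/t)^2$, $k\ge1$.
\end{lem}

\begin{proof}
Consider the second variation of the action with free ends,
\[
I_x(\xi)=\int_0^t\Big(|\dot\xi|^2-\xi\cdot\nabla^2W(\gamma_x)\,\xi\Big),\qquad \xi\in H^1([0,t];E).
\]
It is the quadratic form of $-d^2/d\tau^2-\nabla^2W(\gamma_x)$ with Neumann conditions. The kernel of this operator consists of the solutions of the linearized equation with $\dot\xi(0)=\dot\xi(t)=0$. Differentiating \eqref{brake} in $x$ shows that the first condition implies the second. So the kernel has dimension $\dim E$ for every $x$. The eigenvalues are continuous in $x$ by the min-max principle. Hence the number $\nu<\infty$ of negative eigenvalues does not depend on $x$.

Suppose that $W$ has degree $n\ge3$, with leading homogeneous part $W_n$. As $W$ is bounded from below, $W_n\ge0$ and $n$ is even. Let $M>0$ be the maximum of $W_n$ on the unit sphere, attained at $\theta$. Then $\nabla W_n(\theta)=nM\theta$. So the trajectory in $W_n$ which starts at rest at $\theta$ is $\rho(s)\theta$, where $\ddot\rho=-nM\rho^{n-1}$. The function $\rho$ is periodic and not identically zero.

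For large $L$ put $\kappa=L^{n/2-1}$. The curve $s\mapsto L^{-1}\gamma_{L\theta}(s/\kappa)$ is a trajectory in the potential $L^{-n}W(L\,\cdot)$, which tends to $W_n$ in $C^2_{\rm loc}$. So this curve tends to $\rho(s)\theta$ on bounded intervals. For a Lipschitz function $\chi$ with compact support in $(0,\infty)$, put $\xi(\tau)=\chi(\kappa\tau)\theta$. As $L\to\infty$,
\[
\kappa^{-1}I_{L\theta}(\xi)\longrightarrow\int_0^\infty\Big(\dot\chi^2-n(n-1)M\rho^{n-2}\chi^2\Big)ds .
\]
The limit is negative if $\chi=1$ on a long enough interval and falls linearly to $0$ over unit intervals at both ends. Translating such a $\chi$ by multiples of the period of $\rho$ gives $\nu+1$ functions with disjoint supports and negative limits. For large $L$ the form $I_{L\theta}$ is then negative definite on a space of dimension $\nu+1$, a contradiction.

So $W$ has degree at most two. Its Hessian $B$ is positive definite by integrability, and \eqref{brake} gives $\sin(t\sqrt B)=0$.
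\end{proof}

\subsection*{Proof of Theorem \ref{shape}}
\begin{proof}
A factor inherits from $U$ the property of having a bounded Hessian or of being a polynomial. Part (1) follows from Lemma \ref{bdd}, preceded by Lemma \ref{poly} in the polynomial case. Part (3) follows from Theorem \ref{main} and Lemma \ref{poly} by diagonalizing the Hessian, since $\frac12\omega^2(x-c)^2$ is $t$-resonant when $\omega t$ is a multiple of $\pi$.

For (2), write $U=W+U_0$. The potential $U_0$ has no $t$-resonant factor, since such a factor could be added to $W$. By Theorem \ref{main} the powers of its operator $\tT_0$ converge strongly to the mean. By part (1), for $u=a(x)b(y)$ we have
\[
\tT^nu=(a\circ\sigma^n)\cdot\tT_0^nb .
\]
Since $W\circ\sigma=W$, composition with $\sigma$ is an isometry, and the claim follows for such $u$. Their linear span is dense in $L^2(\mu)$ and all the operators involved are contractions, so it follows for all $u$.
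\end{proof}

\section{Two examples on the line}\label{sec:ex}

\subsection*{Convergence without a spectral gap}
\begin{proof}[Proof of Proposition \ref{sharp}(1)]
Convergence follows from Theorem \ref{shape}(3). By scaling, the half-period at energy $\varepsilon$ is $c\,\varepsilon^{-1/4}$ for a constant $c>0$, and a half-period maps $(q,p)$ to $(-q,-p)$. Put $\varepsilon_k=(ck/t)^4$ and $J_k=\{q:\varepsilon_k\le U(q)\le\varepsilon_k+1\}$.

Let $q\in J_k$ and $\varepsilon=\cH(q,p)$. The time $t$ consists of $k$ half-periods and a remainder
\[
0\le\delta=t\big(1-(\varepsilon_k/\varepsilon)^{1/4}\big)\le t(\varepsilon-\varepsilon_k)/\varepsilon .
\]
The force on this trajectory is at most $(4\varepsilon)^{3/4}$. Therefore
\[
\big||P|-|p|\big|\le\delta\,(4\varepsilon)^{3/4}\le3t\,(1+p^2/2)\,\varepsilon_k^{-1/4}.
\]
So for each $p$ we have $U(Q)-U(q)\to0$ as $k\to\infty$, uniformly in $q\in J_k$.

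Let $\chi\ge0$ be a nonzero continuous function supported in $[0,1]$, and put $u_k=\chi(U-\varepsilon_k)$. By dominated convergence, $\sup_{J_k}|\tT u_k-u_k|\to0$. The density of $U$ under $\mu$ is proportional to $e^{-s}s^{-3/4}$, which varies by a bounded factor on $[\varepsilon_k,\varepsilon_k+1]$. Thus $\int u_k\,d\mu\le C\|u_k\|^2$, and
\[
\langle u_k,\tT u_k\rangle/\|u_k\|^2\to1 .
\]
Since $\mu(J_k)\to0$, the unit vectors $u_k/\|u_k\|$ tend weakly to $0$. Hence $1$ is in the essential spectrum. Being a simple eigenvalue, it is not isolated.
\end{proof}

\subsection*{A smooth potential which resonates only at high energies}
\begin{proof}[Proof of Proposition \ref{sharp}(2)]
We use the classical reconstruction of an even potential from its period \cite[\S12]{LL}. If the inverse of $U$ on $[0,\infty)$ is
\[
s\mapsto\frac1{2\pi\sqrt2}\int_0^s\frac{\tau(\varepsilon)\,d\varepsilon}{\sqrt{s-\varepsilon}},
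\]
then the period at energy $\varepsilon$ is $\tau(\varepsilon)$. Take $\tau=2\pi(1+\delta\chi)$, where $\chi$ is smooth, equal to $1$ near $0$ and equal to $0$ on $[1,\infty)$. With $s=w^2/2$ the formula becomes $U(g(w))=w^2/2$, where
\[
g(w)=w+\delta w\int_0^{\pi/2}\chi\big(\tfrac12w^2\sin^2\theta\big)\sin\theta\,d\theta .
\]
The function $g$ is smooth and odd, and $g'=1+O(\delta)$ uniformly. For small $\delta>0$ it therefore defines a smooth even potential of quadratic growth.

At low energies the half-period is $\pi(1+\delta)$, which does not divide $2\pi$. So \eqref{brake} fails and $U$ is not $2\pi$-resonant. On the other hand, if $U(q)\ge1$ then $Q(q,p)=q$ for every $p$. Every $h\in L^2$ supported in $\{U\ge1\}$ is thus a fixed point of $\cT$.
\end{proof}

\end{document}
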